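\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tcolorbox}
\usepackage[round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gr}{\nabla}
\newcommand{\Spider}{\textsc{Spider}}
\newcommand{\CSGD}{\textsc{ClippedSGD}}

\title{\textbf{Clipping and Variance Reduction under\\ Smoothness along the Trajectory}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The evidence for $(L_0,L_1)$--smoothness in deep learning comes from measuring how gradients change along the training trajectory. The theory of variance-reduced clipping assumes much more, namely that the samples are smooth in \emph{every} direction. On that basis it lowers the cost of finding an $\epsilon$--stationary point from $O(\epsilon^{-4})$ to $O(\epsilon^{-3})$, and from $O(n\epsilon^{-2})$ to $O(\sqrt n\epsilon^{-2}+n)$ for a sum of $n$ functions. We determine the complexity, up to universal constants, when the same assumption is made only in the direction of the gradient. Clipping survives: although the Hessian may be arbitrarily large in all other directions, clipped SGD keeps its usual dimension-free rates. Variance reduction does not: every randomized algorithm needs $\Omega(\min\{n\epsilon^{-2},\epsilon^{-4}\})$ gradients, even if it may reuse samples freely and the objective itself is smooth in all directions. Hence clipped SGD is optimal. We also show that a different single direction does support variance reduction. If each sample is smooth along \emph{its own} gradient, a nested form of {\Spider} needs only $\tilde O(\epsilon^{-3})$ gradients.
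\end{abstract}

\section{Introduction}

Let $F:\R^d\to\R$ be a non-convex function, given in \emph{stochastic} or \emph{finite-sum} form,
\begin{equation}\label{eq:problem}
F(x)=\E_\xi[f(x;\xi)]\qquad\text{or}\qquad F(x)=\frac1n\sum_{i=1}^n f_i(x).
\end{equation}
The task is to find a point with $\|\gr F(x)\|\le\epsilon$ from as few sample gradients as possible.

\citet{zhang} observed that the smoothness of a language model's loss grows with its gradient norm during training. They modeled this by the condition $\|\gr^2F\|\le L_0+L_1\|\gr F\|$ and showed that clipped gradient methods then cost $O(\epsilon^{-4})$ and $O(n\epsilon^{-2})$ in the two settings. \citet{reisizadeh} combined clipping with the {\Spider} estimator of \citet{fang}. Assuming that
\begin{equation}\label{eq:full}
\big(\E\|\gr f(x;\xi)-\gr f(y;\xi)\|^2\big)^{1/2}\le\big(L_0+L_1\|\gr F(x)\|\big)\|x-y\|
\end{equation}
for all nearby $x$ and $y$, they obtained the optimal rates $O(\epsilon^{-3})$ and $O(\sqrt n\epsilon^{-2}+n)$. They also noted that variance reduction disappoints in deep learning \citep{defazio}, and named a mismatch between assumptions and practice as a possible cause.

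One such mismatch remains in \eqref{eq:full}. The experiments of \citet{zhang} compare gradients along the segment joining consecutive iterates, so they probe one direction out of $d$. Condition \eqref{eq:full} concerns all of them. This leads to the question studied here.

\begin{tcolorbox}
\centering\emph{If smoothness holds only along the gradient trajectory, does clipping still converge,\\ and can variance reduction still accelerate it?}
\end{tcolorbox}

Neither part has an obvious answer. A discrete or noisy step leaves the gradient-flow trajectory at once, so even the descent lemma is in doubt. On the other hand, {\Spider} uses \eqref{eq:full} only for consecutive iterates, which differ by approximately a multiple of $\gr F$. One might therefore expect smoothness in that direction to be all that it needs.

We show that the answer is yes for clipping and no for variance reduction. Table~\ref{tab} collects the rates.

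\begin{table}[h]
\centering
\begin{tabular}{llcc}
\toprule
Samples are smooth along & Reference & Stochastic & Finite-sum\\
\midrule
every direction & earlier work$^\dagger$ & $\Theta(\epsilon^{-3})$ & $\Theta(\sqrt n\epsilon^{-2})$\\
the full gradient $\gr F(x)$ & Theorems \ref{thm:sgd} and \ref{thm:lower} & $\Theta(\epsilon^{-4})$ & $\Theta(n\epsilon^{-2})$\\
their own gradient $\gr f(x;\xi)$ & Theorem \ref{thm:nested} & $\tilde O(\epsilon^{-3})$ & --\\
\bottomrule
\end{tabular}
\caption{Gradient complexity for small $\epsilon$. $^\dagger$\citet{reisizadeh,fang,arjevani}; the finite-sum entry in this row assumes $n=O(\epsilon^{-4})$.}
\label{tab}
\end{table}

\textbf{Contributions.} Our main result (Theorem~\ref{thm:lower}) is that no randomized algorithm improves on minibatch clipped SGD by more than a constant factor when \eqref{eq:full} is restricted to the gradient direction. The matching upper bound (Theorem~\ref{thm:sgd}) rests on a dimension-free rigidity estimate: a function that is smooth along its gradient has a $1/2$--H\"older gradient in every direction. Applying this estimate to each sample gives a one-directional condition under which variance reduction does work (Theorem~\ref{thm:nested}).

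\textbf{Notation.} The symbol $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices. Algorithms start at $x_0=0$, and $F(0)-\inf F\le\Delta$ with $\Delta>0$. A finite sum is the case where $\xi$ is uniform on $\{1,\dots,n\}$. The letters $c$ and $C$ denote positive universal constants, $\tilde O$ hides logarithms, and $1/0=\infty$.

\textbf{Related work.}

\textbf{Generalized and directional smoothness.} \citet{chen} prove an $O(\epsilon^{-3})$ rate for {\Spider} when smoothness grows with the sample gradient. \citet{liang} give tight bounds for $(L_0,L_1)$--smooth objectives without averaged smoothness. Both assume smoothness in all directions. \citet{mishkin} bound the progress of deterministic gradient methods on convex functions in terms of smoothness on the chords between iterates. To our knowledge, no complexity bound was known under the infinitesimal one-directional conditions used here, apart from lower bounds inherited from smaller classes.

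\textbf{Lower bounds.} Our objective builds on the zero-chain of \citet{carmon} and the smoothed progress indicator of \citet{arjevani}. The $\Omega(\epsilon^{-4})$ bound of \citet{arjevani} puts noise on the next coordinate of the chain. That noise changes rapidly along the trajectory, and scaling it to be smooth leaves their $\Omega(\epsilon^{-3})$ bound. For finite sums, $\Omega(\sqrt n\epsilon^{-2})$ is known under averaged \citep{fang} and individual \citep{peng} smoothness. We also use three known devices: reducing adaptive algorithms to span methods by a random rotation \citep[see, e.g.,][]{chewi}, small oscillations of high frequency \citep{nash}, and hiding structure below the scale that an algorithm resolves \citep{kornowski}.

\textbf{Rigidity and nested estimators.} It is classical for Hamilton--Jacobi equations that regularity of $\|\gr f\|$ forces regularity of $\gr f$; see \citet{cannarsa,andersson,ignat}. Proposition~\ref{prop} is an explicit $(L_0,L_1)$ version of that fact, and its proof is the standard perturbation of characteristics. The estimator in Theorem~\ref{thm:nested} follows the nested and tree-based schemes of \citet{zhou} and \citet{arora}.

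\section{Preliminaries}

\subsection{Smoothness along the gradient}

\begin{definition}\label{def}
A function $f\in C^2(\R^d)$ is \emph{$(L_0,L_1)$--smooth along its gradient}, with $L_0>0$ and $L_1\ge0$, if for all $x$,
\[
\|\gr^2f(x)\gr f(x)\|\le\big(L_0+L_1\|\gr f(x)\|\big)\|\gr f(x)\|.
\]
\end{definition}

This condition does not bound the Hessian. For $g,\delta>0$, take $f(x)=gx_1+w(x_2)$ with $w'(t)=\delta\sin(L_0gt/\delta^2)$. It satisfies Definition~\ref{def} with $L_1=0$, while its Hessian reaches $L_0g/\delta$ and $\delta$ is arbitrary. Nevertheless, the condition controls the gradient at the scale of an optimization step.

\begin{prop}[Rigidity]\label{prop}
Let $f$ be $(L_0,L_1)$--smooth along its gradient. Put $g=\|\gr f(x)\|$ and $\ell=L_0+L_1g$. If $r=\|y-x\|\le1/(40L_1)$, then
\[
\|\gr f(y)-\gr f(x)\|\le22\sqrt{\ell r\,(g+\ell r)}.
\]
\end{prop}

The proof is in Appendix~\ref{app:prop}. In the example above the gradient changes by $\delta$ over a distance $\pi\delta^2/(2L_0g)$, so the square root cannot be improved.

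Our main assumption is what remains of \eqref{eq:full} when $y=x-\eta\gr F(x)$ and $\eta\to0$.

\begin{assumption}[Averaged smoothness along the trajectory]\label{as:traj}
The samples and $F$ are $C^2$, $\gr^2F=\E\gr^2f(\cdot;\xi)$, and for all $x$,
\[
\big(\E\|\gr^2f(x;\xi)\gr F(x)\|^2\big)^{1/2}\le\big(L_0+L_1\|\gr F(x)\|\big)\|\gr F(x)\|.
\]
\end{assumption}

By Jensen's inequality, $F$ then satisfies Definition~\ref{def}. In the stochastic setting we add the usual noise condition.

\begin{assumption}\label{as:var}
For some $\sigma>0$ and all $x$, $\E\gr f(x;\xi)=\gr F(x)$ and $\E\|\gr f(x;\xi)-\gr F(x)\|^2\le\sigma^2$.
\end{assumption}

\subsection{Gradient clipping}

Given a radius $r$ and gradient estimates $v_k$, both algorithms in this paper run
\begin{equation}\label{eq:update}
x_{k+1}=x_k-\min\Big\{\frac r\epsilon,\frac r{\|v_k\|}\Big\}v_k,\qquad 0\le k<K=\Big\lceil\frac{2\Delta}{r\epsilon}\Big\rceil,
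\end{equation}
and return a uniformly random $\tilde x\in\{x_0,\dots,x_{K-1}\}$. In {\CSGD}, $v_k$ is the average of $S$ sample gradients at $x_k$.

\begin{theorem}[Clipping keeps its rates]\label{thm:sgd}
Let $F$ be $(L_0,L_1)$--smooth along its gradient, as it is under Assumption~\ref{as:traj}. Take $r=\epsilon/(8000(L_0+L_1\epsilon))$. Use either $S=\lceil\sigma^2/\epsilon^2\rceil$ independent samples under Assumption~\ref{as:var}, or the full batch $S=n$ for a finite sum. Then {\CSGD} satisfies $\E\|\gr F(\tilde x)\|\le4\epsilon$, and the number of gradients it evaluates is
\[
O\Big(S\Big(1+\frac{\Delta L_0}{\epsilon^2}+\frac{\Delta L_1}{\epsilon}\Big)\Big).
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:sgd}.
\end{proof}

These are the rates known for objectives that are $(L_0,L_1)$--smooth in all directions \citep{liang}. We now ask whether variance reduction can improve them.

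\section{Main Results}

\subsection{Smoothness along the full gradient}

We allow any measurable randomized algorithm. In each query it chooses an index $i$ and a point $x\in\R^d$, based on all earlier answers, and receives $f_i(x)$ and $\gr f_i(x)$. It may return to a sample as often as it likes. This model contains SVRG, SARAH, {\Spider} and their clipped or adaptive variants.

\begin{theorem}[Variance reduction gives no speedup]\label{thm:lower}
There is a universal $c>0$ with the following property. Let $n\ge2$, let $L,\Delta,\sigma>0$, and let $0<\epsilon\le c\min\{\sigma,\sqrt{L\Delta}\}$. For all sufficiently large $d$ and every algorithm that makes at most
\[
c\,\min\Big\{n,\frac{\sigma^2}{\epsilon^2}\Big\}\frac{\Delta L}{\epsilon^2}
\]
queries, there are $f_1,\dots,f_n\in C^\infty(\R^d)$ with $F(0)-\inf F\le\Delta$ such that, for all $i$ and $x$,
\[
\|\gr^2F(x)\|\le L,\qquad\|\gr f_i(x)-\gr F(x)\|\le\sigma,\qquad\|\gr^2f_i(x)\gr F(x)\|\le L\|\gr F(x)\|,
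\]
and the output $\tilde x$ has $\|\gr F(\tilde x)\|>\epsilon$ with probability at least $0.9$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

The instance satisfies more than Assumptions~\ref{as:traj} and~\ref{as:var}. Its objective is smooth in all directions, its noise is uniformly bounded, and the directional bound holds for every component. So neither a measurement of the smoothness of $F$, nor a measurement of the samples along $\gr F$, can certify that variance reduction will help.

A stochastic oracle can be simulated by drawing $i$ uniformly, so the theorem applies to both forms in \eqref{eq:problem}. Take $L=L_0$, with $n$ large in the stochastic setting and $\sigma$ large in the finite-sum setting. Theorem~\ref{thm:sgd} at accuracy $\epsilon/8$ and Markov's inequality give the matching upper bounds.

\begin{corollary}\label{cor}
Let $\epsilon\le c\min\{\sqrt{L_0\Delta},L_0/L_1\}$. Under Assumption~\ref{as:traj}, the dimension-free minimax number of queries for finding an $\epsilon$--stationary point with probability at least $1/2$ is
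\begin{enumerate}
\item[(i)] $\Theta(\Delta L_0\sigma^2\epsilon^{-4})$ in the stochastic setting, under Assumption~\ref{as:var} with $\epsilon\le c\sigma$;
\item[(ii)] $\Theta(\Delta L_0\,n\,\epsilon^{-2})$ in the finite-sum setting, for every $n\ge2$.
\end{enumerate}
{\CSGD} attains both bounds.
\end{corollary}

The range $\epsilon=O(L_0/L_1)$ is the one treated by \citet{reisizadeh}.

\textbf{Challenge.} The noise must be a gradient field, and it must be nearly constant along every trajectory. If an algorithm could evaluate one sample at two points of a trajectory, subtracting the answers would cancel the noise. In a finite sum it can even pay $n$ queries for an exact gradient. The construction must ensure that such information is useless by the next link of the chain.

\textbf{Proof sketch.} Write $x=(z,y)$, where $z$ carries a chain of $T\asymp\Delta L/\epsilon^2$ hidden coordinates and $y$ has very high dimension. The noise lies essentially in the $y$--block. An algorithm that moves along the next hidden coordinate after too few queries must also make $\|y\|$ large. The objective detects this and switches off the following link.

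The gradient flow only rescales $y$. This lets us build a gradient field that stays constant along each trajectory and is, in the limit of high frequency, independent across trajectories. Relative to the same rescaling, the flow increases the next hidden coordinate whenever the gradient reveals it. An algorithm that does not yet know this coordinate therefore cannot place a second point on an informative trajectory. Averaging is its only way to remove the noise, and each link costs $\Omega(\min\{n,\sigma^2/\epsilon^2\})$ queries.

\subsection{Smoothness along the sample gradient}

The obstruction in Theorem~\ref{thm:lower} comes from the choice of direction. Another condition, which also involves one Hessian-vector product per sample and point, behaves differently.

\begin{assumption}\label{as:own}
Every $f(\cdot;\xi)$ is $(L_0,L_1)$--smooth along its own gradient.
\end{assumption}

Proposition~\ref{prop} now makes the variance of a gradient difference proportional to the distance rather than to its square. Summing differences over consecutive steps, as {\Spider} does, loses too much, so we use differences at all dyadic scales. Let $q=2^J$ be the least power of two with $q\ge64\sigma^2/\epsilon^2$. Writing $\gr f(x;\mathcal S)$ for the average over a fresh batch $\mathcal S$ of independent samples, set
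\begin{equation}\label{eq:nested}
v_k=\begin{cases}
\gr f(x_k;\mathcal S),\quad|\mathcal S|=(J+1)q,&\text{if $q$ divides $k$},\\[2pt]
v_{k-m}+\gr f(x_k;\mathcal S)-\gr f(x_{k-m};\mathcal S),\quad|\mathcal S|=(J+1)m,&\text{otherwise},
\end{cases}
\end{equation}
where $m=m(k)$ is the largest power of two dividing $k$.

\begin{theorem}[Nested {\Spider}]\label{thm:nested}
Let Assumptions~\ref{as:var} and~\ref{as:own} hold, and let $\epsilon\le\sigma$. Run \eqref{eq:update} with the estimator \eqref{eq:nested} and $r=\sigma/(10^4q(L_0+L_1\sigma))$. Then $\E\|\gr F(\tilde x)\|\le3\epsilon$, and the number of gradients evaluated is
\[
O\Big(\Big(\frac{\Delta\sigma(L_0+L_1\sigma)}{\epsilon^3}+\frac{\sigma^2}{\epsilon^2}\Big)\log^2\frac{2\sigma}{\epsilon}\Big).
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:nested}.
\end{proof}

Thus the $\epsilon^{-3}$ rate is available, up to logarithms, with no bound on the norm of any Hessian. We do not prove a lower bound under Assumption~\ref{as:own}.

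\section{Conclusion}

Smoothness along the gradient trajectory is enough for clipped SGD to converge at its usual rates, and under that assumption those rates cannot be improved. The gain from variance reduction depends on how the samples behave in other directions, and control along each sample's own gradient already recovers it in the stochastic setting. Our lower bound is a worst-case statement in high dimension. Whether its mechanism is present in neural networks could be tested by comparing the two Hessian-vector products in Assumptions~\ref{as:traj} and~\ref{as:own}. It also remains to extend Corollary~\ref{cor} to $\epsilon\gg L_0/L_1$.

\section*{Appendices}
\appendix

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Fix integers $T\ge3$ and $1\le M\le n/2$, and put $N=(T-1)M$. We count the output as a final query and prove the following normalized statement. For $d$ large enough and every algorithm with $N$ queries, there are $C^\infty$ components with
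\begin{equation}\label{eq:normalized}
F(0)-\inf F\le CT,\quad\|\gr^2F\|\le C,\quad\|\gr f_i-\gr F\|\le C\sqrt M,\quad\|\gr^2f_i\gr F\|\le C\|\gr F\|,
\end{equation}
such that, with probability at least $0.9$, all $N$ query points have $\|\gr F\|\ge1$.

The theorem follows by replacing $f_i(x)$ with $2\epsilon a f_i(x/a)$, where $a=2C\epsilon/L$, and choosing
\[
T=\Big\lfloor\frac{\Delta L}{4C^2\epsilon^2}\Big\rfloor,\qquad M=\Big\lfloor\min\Big\{\frac n2,\frac{\sigma^2}{4C^2\epsilon^2}\Big\}\Big\rfloor .
\]
We use three lemmas, which are proved in Appendix~\ref{app:deferred}.

\subsection{The objective}

Write $x=(z,y)\in\R^T\times\R^m$, so that $d=T+m$, and set $z_0=4$. Fix a nondecreasing $C^\infty$ function $h$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Fix a nonnegative, nondecreasing $C^\infty$ function $\phi$ whose derivative has compact support and equals $5$ on $[-1,4]$. Let $B\ge1$, $D\ge4$ and $R\ge\max\{B,D\}$ be parameters. Put $D_j=4$ for $j<T$ and $D_T=D$, and define
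\begin{gather*}
\psi_j(t)=\int_0^th(u-2)\,(u+e^{4-u})\,\big(1-h(u/D_j-1)\big)\,du,\qquad\theta(t)=t^2h(t-1),\\
a_j=h(z_{j-1}-3)\,\phi(z_j),\qquad\Gamma_j=1-h\Big(\sum_{i=j}^Th(z_i-2)^2\Big),\\
\rho^2=\|x\|^2-\sum_{j=1}^T\theta(z_j)\ \ge\|y\|^2,\qquad\beta=h(\rho^2/B^2-1).
\end{gather*}
Here $a_j$ is the $j$th link of the chain, $\Gamma_j$ indicates that no coordinate from $j$ onward is large, and $\beta$ detects a large $\|y\|$. The objective is
\begin{equation}\label{eq:F}
F(x)=\tfrac12\|x\|^2-\big(1-h(\|x\|/R-1)\big)H(x),\qquad H=\sum_{j=1}^T\big(\psi_j(z_j)+a_j(1-\beta\Gamma_j)\big).
\end{equation}

\begin{lemma}\label{lem:F}
There are universal constants $B,B'\ge1$ such that the following hold for every $D\ge4$, every $R$ that is large enough in terms of $T$ and $D$, and every $m$.
\begin{enumerate}
\item[(a)] $F$ is $C^\infty$, $\|\gr^2F\|\le C$ and $F(0)-\inf F\le CT$.
\item[(b)] $\gr F(x)=\alpha(x)x-(b(x),0)$ for $C^\infty$ maps $\alpha:\R^d\to\R$ and $b:\R^d\to[0,\infty)^T$. Moreover, $b(x)=0$ if $\|x\|\ge2R$.
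\item[(c)] Let $1\le k<T$. If $|z_k|\le\|y\|/(2B)$ and $|z_j|<1$ for all $j>k$, then $b_k(x)\le B'$ and $b_j(x)=0$ for all $j>k$.
\item[(d)] If $\|x\|\ge R$, then $\langle\gr F(x),x\rangle\ge\|x\|$. If $\|x\|\le R$, then $\|\gr F(x)\|\ge1$ when $z_T<4$, and $\partial_{z_T}F(x)<0$ when $4\le z_T\le D$.
\end{enumerate}
\end{lemma}

Set $A=8BB'\sqrt M$ and $D=A+4$, and fix $R$ as in the lemma. The noise will be localized by
\[
\chi(x)=\big(1-h(4z_T/D-2)\big)\big(1-h(\|x\|/R-2)\big).
\]
This function equals $1$ when $z_T\le2$ and $\|x\|\le2R$. It is supported in $\{z_T\le3D/4,\ \|x\|\le3R\}$, and $\|\gr\chi\|\le C/A$.

An \emph{orbit} is a complete trajectory of $\dot x=-\gr F(x)$. Let $s$ be a positive solution of $\dot s=-\alpha(x)s$ along an orbit. Part (b) gives
\begin{equation}\label{eq:orbit}
\frac{d}{dt}\,\frac xs=\frac{(b(x),0)}{s}.
\end{equation}
In particular, $\hat y=y/\|y\|$ is constant on each orbit, where we set $\hat y=0$ if $y=0$.

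\subsection{An ideal oracle}

Draw $N$ arrays $(\varphi_{il})_{i\le n,\,l\le m}$ of independent uniform angles. Assign them to the queried orbits in order of first appearance. For an orbit $\gamma$ with array $(\varphi_{il})$, put
\[
c_{\gamma,i}=\sqrt{2/m}\,(\cos\varphi_{il})_{l\le m},\qquad\zeta_{\gamma,i}=(I-\hat y\hat y^\top)c_{\gamma,i}.
\]
A bar will denote an average over $i$. For $x\in\gamma$, define
\begin{equation}\label{eq:ideal}
g(x,i)=\gr F(x)+A\chi(x)\,(0,\zeta_{\gamma,i}-\bar\zeta_\gamma).
\end{equation}
Let $Q$ be an independent Haar-distributed orthogonal matrix. The \emph{ideal oracle} answers the query $(x',i)$ with $F(Qx')$ and $Q^\top g(Qx',i)$.

\begin{lemma}\label{lem:ideal}
Let $m$ be large enough in terms of $T$, $M$ and $n$. For every algorithm that makes $N$ queries $x_t'$ to the ideal oracle, with probability at least $0.99$ we have $\|\gr F(Qx'_t)\|\ge1$ for all $t\le N$.
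\end{lemma}

The ideal noise is discontinuous. The next lemma approximates it by gradients of smooth functions. By the \emph{jet} of a function at a point we mean its value and gradient there.

\begin{lemma}\label{lem:smooth}
For each fixed $m$ there are random $C^\infty$ functions $\nu_1^\lambda,\dots,\nu_n^\lambda$, indexed by $\lambda\in(0,1]$, with the following properties.
\begin{enumerate}
\item[(a)] For all small enough $\lambda$, every realization satisfies $\|\gr\nu_i^\lambda\|\le2A$ and $\|\gr^2\nu_i^\lambda\gr F\|\le C\|\gr F\|$ on $\R^d$.
\item[(b)] At any fixed list of at most $N$ points, the jets of $\nu_1^\lambda,\dots,\nu_n^\lambda$ converge jointly in distribution as $\lambda\to0$. The limit for $\nu_i^\lambda$ at $x\in\gamma$ has value $0$ and gradient $A\chi(x)(0,\zeta_{\gamma,i})$.
\end{enumerate}
\end{lemma}

\subsection{Passing to the limit}

Convergence in distribution is not enough by itself, since an algorithm could read $\lambda$ from small terms in its answers. We prevent this with a mask that does not depend on $\lambda$.

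Let $P_i(x')=e^{-\|x'\|^2}p_i(x')$, where $p_1,\dots,p_n$ are polynomials of degree at most $2N$ with independent standard Gaussian coefficients. Choose $\eta>0$ so small that, with probability at least $0.99$, every $\eta(P_i-\bar P)$ has gradient and Hessian of norm at most $1$ on $\R^d$. With $Q$, $\nu^\lambda$ and $P$ independent, define
\[
f_i^\lambda(x')=(F+\nu_i^\lambda-\bar\nu^\lambda)(Qx')+\eta(P_i-\bar P)(x').
\]
These components have average $F\circ Q$. On the event just described, Lemmas~\ref{lem:F}(a) and~\ref{lem:smooth}(a) give \eqref{eq:normalized} for small $\lambda$.

Let $\lambda=0$ refer to the ideal oracle with the jets of $\eta(P_i-\bar P)$ added to its answers. An algorithm could draw this mask itself, so Lemma~\ref{lem:ideal} applies at $\lambda=0$. We claim that, for a fixed algorithm, the probability of the event in that lemma is continuous at $\lambda=0$.

Fix $Q$ and the algorithm's random seed. The run is then determined by the \emph{perturbations}, that is, the answers minus the jets of $F\circ Q$. Call a query redundant if it repeats an earlier query, or if the other $n-1$ indices have already been queried at the same point. The $n$ perturbations at a point sum to zero, so a redundant query is determined by earlier ones. Omit the redundant queries, and append queries at new points until there are $N$ in all. Let $w=(w_1,\dots,w_N)\in\R^{N(d+1)}$ be their perturbations. The $t$th query is a measurable function of $w_1,\dots,w_{t-1}$, so $w$ determines a list $\mathcal L(w)$ of queries. This map does not depend on $\lambda$.

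Polynomials of degree $2N$ interpolate arbitrary jets at $N$ distinct points. Hence, at any fixed list $\mathcal L$ without redundant queries, the jets of the mask have a nondegenerate Gaussian density $G_{\mathcal L}$. Let $J_\lambda(\mathcal L)$ be the perturbations at that list without the mask.

Now condition also on the functions $\nu_i^\lambda$, or on the arrays of angles if $\lambda=0$. The unmasked part of $w_t$ becomes a function of $w_1,\dots,w_{t-1}$. The rest of $w_t$ is a linear measurement of the Gaussian coefficients, and this measurement is also chosen as a function of $w_1,\dots,w_{t-1}$. Multiplying the successive conditional densities and then removing the conditioning shows that $w$ has density
\[
w\longmapsto\E\,G_{\mathcal L(w)}\big(w-J_\lambda(\mathcal L(w))\big),\qquad\lambda\ge0 .
\]
Each $G_{\mathcal L}$ is bounded and continuous. By Lemma~\ref{lem:smooth}(b), these densities converge pointwise as $\lambda\to0$, and Scheff\'e's lemma gives convergence in total variation. Dominated convergence over $Q$ and the seed proves the claim.

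So for small $\lambda>0$, with probability at least $0.97$, the bounds \eqref{eq:normalized} hold and all $N$ queries have gradient norm at least $1$. By averaging, some realization of the components satisfies \eqref{eq:normalized} and defeats the algorithm with probability at least $0.9$. \qed

\section{Proof of Theorem \ref{thm:nested}}\label{app:nested}

Both upper bounds use the next lemma, which is proved in Appendix~\ref{app:descent}. Write $g_k=\|\gr F(x_k)\|$ and $e_k=\|v_k-\gr F(x_k)\|$. Let $\bar g$ and $\bar e$ be the averages of $\E g_k$ and $\E e_k$ over $k<K$, so that $\bar g=\E\|\gr F(\tilde x)\|$.

\begin{lemma}[Descent]\label{lem:descent}
Suppose that $\|\gr F(y)-\gr F(x)\|\le(\|\gr F(x)\|+\epsilon)/4$ whenever $\|y-x\|\le r$. Then the iteration \eqref{eq:update} satisfies $\frac34\bar g\le\epsilon+2\bar e$.
\end{lemma}

Put $\Lambda=L_0/\sigma+L_1$, so that $\Lambda qr=10^{-4}$. Let $\|y-x\|\le mr$ with $m\le q$, and write $g_\xi=\|\gr f(x;\xi)\|$. Since $L_0+L_1g_\xi\le\Lambda(\sigma+g_\xi)$, Proposition~\ref{prop} gives
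\[
\|\gr f(y;\xi)-\gr f(x;\xi)\|\le23\sqrt{\Lambda mr}\,(\sigma+g_\xi).
\]
By Minkowski's inequality and Assumption~\ref{as:var},
\begin{equation}\label{eq:holder}
\big(\E\|\gr f(y;\xi)-\gr f(x;\xi)\|^2\big)^{1/2}\le\tfrac14\sqrt{m/q}\,\big(2\sigma+\|\gr F(x)\|\big).
\end{equation}
The same bound holds for $\|\gr F(y)-\gr F(x)\|$. Taking $m=1$ verifies the hypothesis of Lemma~\ref{lem:descent}. Taking $m=q$ shows that $G_k=2\sigma+g_k$ satisfies $G_{k'}\le\frac54G_k$ whenever $|k-k'|\le q$.

Let $k_0=q\lfloor k/q\rfloor$. Unrolling \eqref{eq:nested} writes $v_k-\gr F(x_k)$ as the sampling error at time $k_0$ plus at most $J$ later sampling errors. Each has mean zero given the history before its batch is drawn, so they are orthogonal. Let $\E_0$ denote expectation given the history before the batch at $k_0$. By \eqref{eq:holder} and the choice of batch sizes,
\[
\E_0e_k^2\le\frac{\sigma^2}{(J+1)q}+J\,\frac{(5/16)^2G_{k_0}^2}{(J+1)q}\le\frac{G_{k_0}^2}{4q}.
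\]
Therefore $\E e_k\le\E G_k/\sqrt q\le\epsilon/4+\E g_k/8$. All these expectations are finite because the iterates are bounded. Lemma~\ref{lem:descent} gives $\frac34\bar g\le\frac32\epsilon+\frac14\bar g$, that is, $\bar g\le3\epsilon$.

\textbf{Gradient count.} Since $\sum_{k=1}^{q-1}m(k)=Jq/2$, each block of $q$ iterations evaluates $(J+1)^2q$ gradients. The total is at most $(J+1)^2(K+q)$. Substituting $q<128\sigma^2/\epsilon^2$ and $K\le1+2\cdot10^4\Lambda q\Delta/\epsilon$ gives the stated bound. \qed

\section{Proof of Theorem \ref{thm:sgd}}\label{app:sgd}

For $g=\|\gr F(x)\|$, the choice of $r$ gives $(L_0+L_1g)r\le(g+\epsilon)/8000$ and $r\le1/(40L_1)$. By Proposition~\ref{prop}, for $\|y-x\|\le r$,
\[
\|\gr F(y)-\gr F(x)\|\le\frac{22\sqrt{8001}}{8000}\,(g+\epsilon)\le\frac{g+\epsilon}4 .
\]
Either choice of batch gives $\bar e\le\epsilon$, so Lemma~\ref{lem:descent} yields $\bar g\le4\epsilon$. The number of gradients is $SK$. \qed

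\section{Proofs of Deferred Statements}\label{app:deferred}

\subsection{Proof of Proposition \ref{prop}}\label{app:prop}

Assume $r>0$, and put $b=g+\ell r$ and $a=\sqrt{rb/\ell}$. Then $r\le a$ and $\ell a\le b$. Also $a^2\le r/L_1+r^2$, so $3aL_1\le1/2$.

The function $s=\|\gr f\|$ is locally Lipschitz, and $\gr s=\gr^2f\,\gr f/s$ where $s>0$. Along any unit-speed segment we therefore have $|s'|\le L_0+L_1s$ almost everywhere. (At a zero of $s$, the derivative vanishes if it exists.) Let $\mathcal B$ be the ball of radius $3a$ about $x$. Gr\"onwall's inequality gives $L_0+L_1s\le2\ell$ on $\mathcal B$. Hence, on $\mathcal B$, the function $s$ is $2\ell$--Lipschitz, $s\le g+6\ell a\le7b$, and $V=s^2/2$ is $\kappa$--Lipschitz with $\kappa=14\ell b$.

Let $\tau=a/(7b)$, let $x^\circ\in\{x,y\}$, and let $\|w\|\le r$. Solve $\dot c=-\gr f(c)$ on $[0,\tau]$ with $c(0)=x^\circ$, and set $c_w(t)=c(t)+(1-t/\tau)w$. The curve $c$ travels a distance at most $7b\tau=a$, so both curves stay in $\mathcal B$. By Young's inequality,
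\[
f(x^\circ+w)-f(c(\tau))=-\int_0^\tau\langle\gr f(c_w),\dot c_w\rangle\,dt\le\int_0^\tau\Big(V(c_w)+\tfrac12\|\dot c-w/\tau\|^2\Big)dt,
\]
with equality for $w=0$. Subtracting that equality, and writing $p=(x^\circ-c(\tau))/\tau$, we get
\[
f(x^\circ+w)-f(x^\circ)\le\langle p,w\rangle+\frac{\|w\|^2}{2\tau}+\frac{\kappa\tau}2\|w\|.
\]
Letting $w\to0$ shows that $\|p-\gr f(x^\circ)\|\le\kappa\tau/2$. The same argument applies to $-f$. Since $rb/a=\ell a$, we conclude that
\[
\big|f(x^\circ+w)-f(x^\circ)-\langle\gr f(x^\circ),w\rangle\big|\le\frac{r^2}{2\tau}+\kappa\tau r=\frac{11}2\,\ell ar .
\]
So the linearizations of $f$ at $x$ and at $y$ differ by at most $11\ell ar$ on the ball of radius $r/2$ about $(x+y)/2$. Their slopes therefore differ by at most $22\ell a=22\sqrt{\ell rb}$. \qed

\subsection{Proof of Lemma \ref{lem:F}}

Put $F_0=\frac12\|x\|^2-\sum_j(\psi_j(z_j)+a_j)$ and $W=\sum_ja_j\Gamma_j$. Then $\frac12\|x\|^2-H=F_0+\beta W$. This function agrees with $F$, together with all derivatives, on $\|x\|\le R$.

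The term $a_j\Gamma_j$ and all its derivatives vanish unless $z_{j-1}>3$ and $z_i<3$ for all $i\ge j$. At any point this happens for at most one $j$. The functions $\sum_{i\ge j}h(z_i-2)^2$ and $\rho^2$ are nonnegative and have bounded diagonal Hessians. Their gradients are therefore bounded by $C$ times their square roots. As $h'$ and $h''$ vanish outside $[0,1]$, the functions $\Gamma_j$ and $\beta$ have bounded first and second derivatives. Thus $W$ and $\beta W$, with their first two derivatives, are bounded by a universal constant $C_1$, uniformly in $B\ge1$. Fix $B=3(C_1+1)$.

\emph{Part (a).} The Hessian of $F_0$ is tridiagonal with entries bounded uniformly in $D$, so $\|\gr^2H\|\le C$. Both $H$ and $\gr H$ are bounded in terms of $T$ and $D$ alone. The cutoff in \eqref{eq:F} has gradient $O(1/R)$ and Hessian $O(1/R^2)$. For large $R$ this gives $\|\gr^2F\|\le C$, and also the first claim of (d). Since $H\ge0$ and $\psi_j(t)\le t^2/2+e^2$, we have $F(0)\le0$ and $F\ge\frac12\|x\|^2-H\ge-CT$.

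\emph{Part (b).} The defining formulas have the form $F(x)=\Phi(z,\|x\|^2)$ with $\Phi$ smooth. With the second argument held fixed, $\psi_j$ and $a_j$ are nonnegative and nondecreasing in every coordinate of $z$. The factors $\beta$ and $\Gamma_j$ lie in $[0,1]$ and are nonincreasing. So $\Phi$ is nonincreasing in $z$, and we take $b=-\gr_z\Phi$ and $\alpha=2\partial_2\Phi$. For $\|x\|\ge2R$, $\Phi$ does not depend on $z$.

\emph{Part (c).} While $|z_j|<1$ for all $j>k$, these coordinates enter $\Phi$ only through the term
\[
h(z_k-3)\,\phi(z_{k+1})\,(1-\beta),
\]
and $\beta$ does not depend on them when $\|x\|^2$ is held fixed. If $z_k\le3$, the first factor vanishes. If $z_k>3$, then $\rho\ge\|y\|>6B$ and $\beta=1$. Hence $b_j=0$ for $j>k$.

Since $k<T$, the derivative $\psi_k'$ is universally bounded. The only contribution to $b_k$ that is not evidently bounded is $Wh'(\rho^2/B^2-1)\theta'(z_k)/B^2$. If the factor $h'$ is nonzero, then $\|y\|\le\sqrt2B$, so $|z_k|<1$ and $\theta'(z_k)=0$. Thus $b_k\le B'$ for a universal $B'$.

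\emph{Part (d).} Let $\|x\|\le R$. With the last term absent for $j=T$,
\[
\partial_jF_0=z_j-\psi_j'(z_j)-h(z_{j-1}-3)\phi'(z_j)-h'(z_j-3)\phi(z_{j+1}).
\]
If $4\le z_T\le D$, then $W$ vanishes near $x$ and $\partial_TF\le-e^{4-z_T}<0$.

Now let $z_T<4$. If $\rho\le B$, then $\gr F=\gr F_0$. The first $j$ with $z_j<4$ has $\partial_jF_0\le z_j-\phi'(z_j)\le-1$, as required.

Suppose instead that $\rho>B$, and consider any $j$ with $z_j<2$. Then $\partial_jF_0=z_j-h(z_{j-1}-3)\phi'(z_j)$. If $z_j\le0$ or $z_{j-1}\notin(3,4)$, this gives $|\partial_jF_0|\ge|z_j|$. Otherwise $j\ge2$ and $\partial_{j-1}F_0\le-1$, so $|z_j|\le2|\partial_{j-1}F_0|$. Together with $\gr_yF_0=y$, these bounds give
\[
\rho^2\le\|y\|^2+\sum_{j:\,z_j<2}z_j^2\le5\|\gr F_0\|^2 .
\]
Hence $\|\gr F\|\ge B/\sqrt5-C_1\ge1$. \qed

\subsection{Proof of Lemma \ref{lem:ideal}}

Write $x_t=Qx_t'$ and $g_t=g(x_t,i_t)$.

\emph{Reduction to a span.} Reveal $Q$ only as needed, alternately evaluating $Qx_t'$ and $Q^\top g_t$. Given everything revealed so far, $Q$ is uniform among the orthogonal maps that agree with those evaluations. If $x'_t$ has a component outside the subspace on which $Q$ is known, that component is sent in a uniformly random direction orthogonal to $x_1,g_1,\dots,x_{t-1},g_{t-1}$. We generate this direction by projecting a fresh vector $\omega_t\sim\mathcal N(0,I/d)$. By induction,
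\begin{equation}\label{eq:span}
x_t\in\operatorname{span}\{\omega_1,\dots,\omega_t,g_1,\dots,g_{t-1}\}.
\end{equation}

\emph{A good event.} The vectors $\omega_t$ and $c_{\gamma,i}$ are independent. They have independent centered coordinates, and their squared norms have mean $1$. The direction $\hat y$ of an orbit is determined before its array is used, so $\E\|\zeta_{\gamma,i}-c_{\gamma,i}\|^2\le1/m$. There are at most $N(n+1)$ vectors, and $R$ does not depend on $m$. By Chebyshev's and Markov's inequalities, for large $m$ and uniformly over algorithms, the following hold with probability at least $0.99$.
\begin{enumerate}
\item[(G1)] The $y$--parts of the $\omega_t$, together with all the $\zeta_{\gamma,i}$, have Gram matrix at least $\frac12I$.
\item[(G2)] The squared norms of the $z$--parts of the $\omega_t$ sum to at most $(8R)^{-2}$.
\end{enumerate}
The rest of the argument is deterministic on this event.

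\emph{The invariant.} Say that query $t$ is in \emph{phase} $k$ if $(k-1)M<t\le kM$, so that $1\le k<T$. Let $\mathbf e_j$ be the coordinate vector of $z_j$. For $t$ in phase $k$, put
\[
V_t=\operatorname{span}\{\mathbf e_1,\dots,\mathbf e_{k-1},\ \omega_1,\dots,\omega_t,\ g_1,\dots,g_{t-1}\}.
\]
These spaces increase with $t$, and $x_t\in V_t$. We prove by induction on $t$ that every $(z,y)\in V_t$ satisfies
\begin{equation}\label{eq:cone}
|z_k|\le\frac{\|y\|}{2B},\qquad|z_j|\le\frac{\|y\|}{4R}\quad\text{for all }j>k.
\end{equation}
This suffices. Indeed, it implies that each $x_t$ has $\|x_t\|\ge R$ or $|z_T|<1$, and then Lemma~\ref{lem:F}(d) gives $\|\gr F(x_t)\|\ge1$.

Let $t$ be in phase $k$, and assume the invariant for all earlier queries. By Lemma~\ref{lem:F}(b,c), a query $\tau<t$ in phase $k'$ has $b_{k'}(x_\tau)\le B'$ and $b_j(x_\tau)=0$ for $j>k'$. Call $\tau<t$, and also its orbit, \emph{informative} if $b_k(x_\tau)>0$. Informative queries belong to phase $k$, so there are fewer than $M$ of them. Each has $\|x_\tau\|<2R$ and $|z_T|<1$, so $\chi(x_\tau)=1$.

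\emph{An informative orbit contains only one queried point.} Suppose that $\tau$ is informative and that $x_{\tau'}\ne x_\tau$ lies on the same orbit, with $\tau'<t$. Integrate \eqref{eq:orbit} between the two points. The function $b_k$ is continuous, nonnegative, and positive at $x_\tau$. So some linear combination of $x_\tau$ and $x_{\tau'}$ has $y=0$ and $z_k\ne0$. This vector lies in $V_{\max\{\tau,\tau'\}}$, and $\max\{\tau,\tau'\}$ is an earlier query in phase $k$. This contradicts \eqref{eq:cone}. In particular, all queries before $t$ on an informative orbit are informative, and they use at most $M\le n/2$ indices.

\emph{The induction step.} By Lemma~\ref{lem:F}(b), \eqref{eq:ideal} and \eqref{eq:span}, the space $V_t$ lies in the span of the following vectors:
\begin{itemize}
\item $\mathbf e_1,\dots,\mathbf e_{k-1}$ and $\omega_1,\dots,\omega_t$;
\item $(0,\zeta_{\gamma,i})$, for all $i$ and all previously queried orbits $\gamma$ that are not informative;
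\item $-b_k(x_\tau)\mathbf e_k+A(0,\zeta_{\gamma,i}-\bar\zeta_\gamma)$, one for each distinct informative query $(x_\tau,i)$, where $x_\tau\in\gamma$.
\end{itemize}
Let $(z,y)$ be a combination of these vectors. Let $p$ collect the coefficients of the $\omega$'s, and let $q$ collect those of the last group. For an informative orbit $\gamma$, extend its part of $q$ by zeros to a vector $q_\gamma\in\R^n$, which has at most $n/2$ nonzero entries. The resulting coefficients of $\zeta_{\gamma,1},\dots,\zeta_{\gamma,n}$ have squared norm
\[
A^2\Big(\|q_\gamma\|^2-\frac1n\Big(\sum_iq_{\gamma,i}\Big)^2\Big)\ge\frac{A^2}2\|q_\gamma\|^2 .
\]
By (G1), $\|p\|\le2\|y\|$ and $\|q\|\le2\|y\|/A$. By (G2), $|z_j|\le\|p\|/(8R)\le\|y\|/(4R)$ for $j>k$. Finally, since $R\ge B$ and $A=8BB'\sqrt M$,
\[
|z_k|\le\frac{\|p\|}{8R}+B'\sqrt M\,\|q\|\le\frac{\|y\|}{4R}+\frac{\|y\|}{4B}\le\frac{\|y\|}{2B}.
\]
This proves \eqref{eq:cone}. \qed

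\subsection{Proof of Lemma \ref{lem:smooth}}

\emph{Labeling the orbits.} Let $\Omega$ be the complement of $\{\|x\|\le R,\ z_T\ge D\}$. It is open and contains the compact support of $\chi$. By Lemma~\ref{lem:F}(d), the complement of $\Omega$ is invariant under the forward flow, and $\|\gr F\|$ has a positive lower bound on $\Omega$. A backward trajectory from $\Omega$ therefore stays in $\Omega$, and $F\to\infty$ along it. As $F\le\frac12\|x\|^2$, it goes to infinity.

Moreover, $\frac d{dt}\|x\|\le-1$ whenever $\|x\|\ge R$. So the orbit of each $x\in\Omega$ crosses the sphere $\|x\|=R$ exactly once, transversally, at a point that we call $\Pi(x)$. By the implicit function theorem, the crossing time and $\Pi$ are $C^\infty$ on $\Omega$. So is the positive function $s(x)$ that equals $1$ on the sphere and solves $\dot s=-\alpha s$ along orbits. Two points of $\Omega$ lie on the same orbit exactly when their labels $\Pi$ agree.

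\emph{The functions.} On $\Omega$, put
\[
r=\sqrt{\|y\|^2+\lambda^2s^2},\qquad u=y/r\in\R^m,\qquad u_0=\lambda s/r .
\]
By \eqref{eq:orbit}, $u$ and $u_0$ are constant along orbits, and $\dot r=-\alpha r$. Also $\|u\|^2+u_0^2=1$. Let $\Theta_{il}$, for $i\le n$ and $l\le m$, be polynomials of degree at most $N$ on $\R^d$ whose coefficients are independent and uniform on $[0,1]$. Define
\[
\varphi_{il}=\frac{u_l}{\lambda^2}+\frac{\Theta_{il}\circ\Pi}{\lambda},\qquad\nu_i^\lambda=A\sqrt{2/m}\;\lambda^2\chi\,r\sum_{l=1}^m\sin\varphi_{il},
\]
and extend $\nu_i^\lambda$ by zero outside $\Omega$. These functions are $C^\infty$, and every phase $\varphi_{il}$ is constant along orbits.

Direct differentiation gives $\gr r=(0,u)+\lambda u_0\gr s$ and $r\gr u_l=\gr y_l-u_l\gr r$. Substitute these identities into
\[
\gr\nu_i^\lambda=A\sqrt{2/m}\sum_{l=1}^m\Big[\lambda^2\sin\varphi_{il}\,(r\gr\chi+\chi\gr r)+\chi\cos\varphi_{il}\,\big(r\gr u_l+\lambda r\,\gr(\Theta_{il}\circ\Pi)\big)\Big].
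\]
With $c_i=\sqrt{2/m}\,(\cos\varphi_{il})_{l\le m}$, we obtain
\begin{equation}\label{eq:gradnu}
\gr\nu_i^\lambda=A\chi\cdot\big(0,(I-uu^\top)c_i\big)+\lambda E_i .
\end{equation}
Here $E_i$ is a finite sum of terms of the form $UX$ or $UrX$. In each term, $U$ is a scalar that is constant along orbits and bounded uniformly in $\lambda$, and $X$ is a smooth vector field that is supported in $\operatorname{supp}\chi$ and does not depend on $\lambda$. Hence $E_i$ and its derivative along the flow are bounded uniformly in $x$, $\lambda$ and $\Theta$. The bound may depend on all the parameters fixed earlier.

\emph{Part (a).} The vector $(I-uu^\top)c_i$ is constant along orbits and has norm at most $\sqrt2$. The derivative of $\gr\nu_i^\lambda$ along the flow is $-\gr^2\nu_i^\lambda\gr F$. So, on $\operatorname{supp}\chi$, equation \eqref{eq:gradnu} gives
\[
\|\gr\nu_i^\lambda\|\le\sqrt2A+O(\lambda),\qquad\|\gr^2\nu_i^\lambda\gr F\|\le\sqrt2A\|\gr\chi\|\,\|\gr F\|+O(\lambda).
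\]
We have $A\|\gr\chi\|\le C$, and $\|\gr F\|$ has a positive lower bound on $\operatorname{supp}\chi$. Both claims follow for small $\lambda$.

\emph{Part (b).} At a fixed point of $\Omega$, we have $\nu_i^\lambda\to0$ and $u\to\hat y$ as $\lambda\to0$. The values of the polynomials $\Theta_{il}$ at up to $N$ distinct labels have a joint density. The remaining parts $u_l/\lambda^2$ of the phases are deterministic. By the Riemann--Lebesgue lemma, every nontrivial Fourier coefficient of the joint law of the phases on distinct orbits tends to zero. Modulo $2\pi$, these phases therefore converge to independent uniform angles. Points on the same orbit have identical phases. The claim now follows from \eqref{eq:gradnu}. \qed

\end{document}
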